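# A Direct Proof of Ward's Chain Rules for Nonsmooth Functions

Claude

*Autonomous unpublished manuscript*

Short proofs are given for Ward's chain rules for compositions $F\circ f$, where $F$ is nondecreasing and the components of $f$ are extended-real-valued functions on a locally convex space. The hypotheses are Ward's: monotonicity, properness and interiority conditions, together with continuity conditions in the Clarke case. One argument from the definitions yields the directional derivative inequalities for both the Ursescu and Clarke tangent cones. One application of the Hahn–Banach theorem then yields the inclusion for Clarke generalized gradients.

## 1. Introduction

Tangent cones to epigraphs provide directional derivatives and subgradients for functions that need not be convex or Lipschitzian [1, 9]. Rockafellar [8] developed the calculus associated with the Clarke tangent cone in locally convex spaces. Ward [13], following finite-dimensional work with Borwein [14], extended it to compositions $F\circ f$ in which

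(i) $f=(f_1,\dots,f_n)$, with each $f_i\colon E\to\mathbb R\cup\{+\infty\}$ defined on a real, locally convex, Hausdorff space $E$;

(ii) $F\colon\mathbb R^n\to\bar{\mathbb R}$ is nondecreasing on a suitable set.

Ward's general scheme [13, Theorems 2.4 and 2.7] starts from assumed inclusions between tangent cones. Verifying them under interiority conditions leads to his two principal chain rules, for the Ursescu cone [13, Theorem 3.6] and for the Clarke cone [13, Theorem 4.10]. The second also assumes that $F$ and the $f_i$ are lower semicontinuous, and that in each coordinate either $f_i$ is continuous or $F$ is strictly increasing.

Ward's proof of the Clarke rule first applies an intersection theorem from [8] to the epigraph of $f$. It then develops a two-stage composition rule for set-valued mappings and checks that an auxiliary set-valued mapping is lower semicontinuous. To reach subgradients, it invokes the isotonicity of the directional derivative of $F$ [14], a continuity theorem for directional derivatives [9, Theorem 3], and the chain rule of convex analysis. We know of no other proof at this level of generality. The related rule in [5] requires $f$ to be continuous, and the later results in [4] and [6] are set in Banach and Asplund spaces, respectively.

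In this paper we prove both rules without these tools. We work with triples $(y,d,r)$, called chains, in which $(y,d_i)$ is tangent to the epigraph of $f_i$ and $(d,r)$ is tangent to the epigraph of $F$. Suppose that all these vectors, except possibly the one for $f_1$, are interior tangents. Then an approximation chosen for $f_1$ works for every other function, and the chain rule follows by substitution. The interiority conditions make such chains dense. Any one of them also serves as the Slater point in the passage to subgradients, so the tangent cone to the epigraph of $f$ is never needed.

Several ingredients are inherited. Treating interior directions first and then taking a closure is Rockafellar's device [8], used also in [7, 10, 13]. Viewing different tangent cones as limits of the same kind goes back to Dolecki [2]. The auxiliary function in Theorem 2.4 comes from the perturbation method of convex duality [3]; see [12] for a recent treatment of convex composites. Our contribution is the shorter route through these ideas.

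Section 2 contains the technique and shows how it recovers Ward's general scheme. Sections 3 and 4 apply it to the Ursescu and Clarke cones. The only outside theorem used for these two chain rules is the Hahn–Banach theorem, in the form that a real-valued sublinear function on a real vector space has a linear minorant.

We write $E'$ for the dual of $E$ and $\mathcal N(x)$ for the neighborhoods of $x$. A function $g$ has epigraph $\operatorname{epi}g$ and domain $\operatorname{dom}g:=\{g<+\infty\}$. It is *proper* if $\operatorname{dom}g\ne\varnothing$ and $g>-\infty$. The space $\mathbb R^n$ is ordered coordinatewise, its unit vectors are $e_1,\dots,e_n$, and $e:=\sum e_i$. We call $F$ *isotone* on $S$ if $F(w)\le F(w')$ for all $w\le w'$ in $S$. A *cone* is a set invariant under multiplication by positive scalars.

Given a tangent cone $A$ and a function $g$ finite at $x$, put
$$A(g,x):=A(\operatorname{epi}g,(x,g(x))),\qquad g^A(x;y):=\inf\{r\mid (y,r)\in A(g,x)\},$$
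$$\partial^Ag(x):=\{x'\in E'\mid\langle x',y\rangle\le g^A(x;y)\ \ \forall y\in E\}.$$
As in [13], tangent cones to epigraphs are stable under adding $(0,\tau)$ with $\tau\ge0$. Hence $A(g,x)=\operatorname{epi}g^A(x;\cdot)$ whenever $A(g,x)$ is closed. For $\lambda\ge0$, put
$$\lambda\partial^Ag(x):=\{x'\in E'\mid\langle x',y\rangle\le\lambda r\ \ \forall (y,r)\in A(g,x)\}.\tag{1}$$
For $\lambda>0$ this is the ordinary multiple. For $\lambda=0$ it is the polar of $\operatorname{dom}g^A(x;\cdot)$, which is the convention of [13, Remark 2.3] applied to $g^A(x;\cdot)$ at the origin.

Throughout, we fix $x_0\in E$ and set
$$h:=F\circ f,\qquad a:=f(x_0),\qquad b:=F(a),$$
assuming that $a$ and $b$ are finite. Following [13], a composition has the value $+\infty$ whenever one of its inner functions does. This applies also to compositions of directional derivatives.

## 2. A Direct Chain Rule Proof Technique

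We first state the usual definitions in a form that lets us treat both cones together.

**Definition 2.1.** Let $C$ be a subset of a locally convex space and $c\in C$. A statement about $(c',t)$ holds *$T$-eventually* if it is true for all $c'\in C$ in some neighborhood of $c$ and all $t$ in some interval $(0,\tau)$. It holds *$k$-eventually* if it is true for $c'=c$ and all $t$ in some interval $(0,\tau)$. For $A\in\{k,T\}$, define
$$A(C,c):=\{y\mid\text{for every }Y\in\mathcal N(y),\ (c'+tY)\cap C\ne\varnothing\ \ A\text{-eventually}\},$$
$$IA(C,c):=\{y\mid\text{for some }Y\in\mathcal N(y),\ c'+tY\subset C\ \ A\text{-eventually}\}.$$

Thus $k$ is the Ursescu cone [11], $T$ is the Clarke cone, and $Ik$ and $IT$ are their interior versions. It is immediate that $A(C,c)$ is a closed cone containing $0$, and that $IA(C,c)$ is an open cone contained in $A(C,c)$.

**Definition 2.2.** Let $C_0\subset\mathbb R^n\times\mathbb R$ and $C_1,\dots,C_n\subset E\times\mathbb R$. A triple $(y,d,r)\in E\times\mathbb R^n\times\mathbb R$ is a *chain* for these sets if
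$$(y,d_i)\in C_i\quad(1\le i\le n),\qquad (d,r)\in C_0.$$

For $A\in\{k,T\}$ and $1\le i\le n$, we abbreviate
$$A_i:=A(f_i,x_0),\quad I_i:=IA(f_i,x_0),\quad A_0:=A(F,a),\quad I_0:=IA(F,a).$$
A chain for $A_0,\dots,A_n$ is *strict* if $(d,r)\in I_0$ and $(y,d_i)\in I_i$ for all $i\ge2$.

**Theorem 2.3.** *Let $A\in\{k,T\}$, and assume the following.*

(a) *For some $U\in\mathcal N(x_0)$, we have $h(x)\le F(w)$ whenever $x\in U$ and $f(x)\le w\in\mathbb R^n$.*

(b) *If $A=T$, then $f(x)\to a$ as $(x,z)\to(x_0,b)$ within $\operatorname{epi}h$.*

(c) *There exist $u,v\in E$, $p,s\in\mathbb R^n$ and $\rho\in\mathbb R$ such that*
$$A_1+(u,p_1)\subset A_1,\qquad A_i+(u,p_i)\subset I_i\quad(2\le i\le n),\tag{2}$$
$$A_0+(s,\rho)\subset I_0,\qquad A_i+(v,s_i)\subset A_i\quad(1\le i\le n).\tag{3}$$

*Then a strict chain exists, and $(y,r)\in A(h,x_0)$ for every chain $(y,d,r)$ for $A_0,\dots,A_n$. If each $f_i^A(x_0;\cdot)$ is proper, then for all $y\in E$,*
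$$h^A(x_0;y)\le F^A\big(a;f_1^A(x_0;y),\dots,f_n^A(x_0;y)\big).\tag{4}$$

*Proof.* Suppose first that $(y,d,r)$ is strict. Take $Y\in\mathcal N(y)$ and $D:=d+(-\varepsilon,\varepsilon)e_1$, with $Y$ and $\varepsilon>0$ small enough for two requirements. First, $D\times\{r\}$ and $Y\times\{d_i\}$, $i\ge2$, lie in the neighborhoods supplied by the definitions of $I_0$ and $I_i$. Second, $x+tY\subset U$ for $x$ near $x_0$ and small $t>0$.

For $(x,z)\in\operatorname{epi}h$, put $w:=f(x)\in\mathbb R^n$. Then $(x,w_i)\in\operatorname{epi}f_i$ and $(w,z)\in\operatorname{epi}F$. If $A=T$, these points tend to $(x_0,a_i)$ and $(a,b)$ as $(x,z)\to(x_0,b)$, by (b). If $A=k$, we need only consider $(x,z)=(x_0,b)$, and they equal those base points.

The following therefore holds $A$-eventually in $((x,z),t)$. Since $(y,d_1)\in A_1$, there are $y'\in Y$ and $d'\in D$ with
$$f_1(x+ty')\le w_1+td'_1.$$
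By strictness, the same $y'$ and $d'$ satisfy
$$f_i(x+ty')\le w_i+td'_i\quad(i\ge2),\qquad F(w+td')\le z+tr.$$
Now (a) gives $h(x+ty')\le F(w+td')\le z+tr$. Since $Y$ can be taken arbitrarily small, $(y,r)\in A(h,x_0)$.

Next let $(y,d,r)$ be any chain. All the sets in (2) and (3) are cones, so these inclusions persist when the added vectors are multiplied by positive scalars. For $\varepsilon,\eta>0$, consider
$$(\tilde y,\tilde d,\tilde r):=(y,d,r)+\varepsilon(v,s,\rho)+\eta(u,p,0).$$
Applying (3) and then (2) gives $(\tilde y,\tilde d_1)\in A_1$ and $(\tilde y,\tilde d_i)\in I_i$ for $i\ge2$. Also, $(d,r)+\varepsilon(s,\rho)$ lies in the open set $I_0$, so $(\tilde d,\tilde r)\in I_0$ when $\eta$ is small enough, depending on $\varepsilon$. Thus every chain, including $(0,0,0)$, is a limit of strict chains. Since $A(h,x_0)$ is closed, it contains $(y,r)$.

Finally, put $d_i:=f_i^A(x_0;y)$. If some $d_i=+\infty$, then (4) is trivial. Otherwise properness gives $d\in\mathbb R^n$, and closedness gives $(y,d_i)\in A_i$. Every $r$ with $(d,r)\in A_0$ then completes a chain, so $h^A(x_0;y)\le r$. Taking the infimum over $r$ proves (4). ∎

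The next result produces the multipliers and the individual subgradients simultaneously.

**Theorem 2.4.** *Let $C_0,\dots,C_n$ be convex cones containing the origin, with $(0,1)\in C_i$ for $i\ge1$. Suppose that some chain $(\bar y,\bar d,\bar r)$ satisfies $(\bar d,\bar r)\in\operatorname{int}C_0$ and $(\bar y,\bar d_i)\in\operatorname{int}C_i$ for $i\ge2$. Let $x'\in E'$ satisfy $\langle x',y\rangle\le r$ for every chain $(y,d,r)$. Then there are $\lambda\in\mathbb R^n_+$ and $x_1',\dots,x_n'\in E'$ such that $x'=\sum x_i'$ and*
$$\langle x_i',y\rangle\le\lambda_ir\quad\forall(y,r)\in C_i,\qquad \langle\lambda,d\rangle\le r\quad\forall(d,r)\in C_0.\tag{5}$$

*Proof.* For $\xi=(\xi_2,\dots,\xi_n,\omega)\in E^{n-1}\times\mathbb R^n$, put $\xi_1:=0$ and
$$\varphi(\xi):=\inf\{r-\langle x',y\rangle\mid (y+\xi_i,d_i)\in C_i\ (1\le i\le n),\ (d+\omega,r)\in C_0\},$$
where the infimum is over $(y,d,r)$. The given chain shows that $\varphi\le\bar r-\langle x',\bar y\rangle$ near $0$. Since $\varphi$ is positively homogeneous, $\varphi<+\infty$ everywhere. It is subadditive because the $C_i$ are convex cones, and $\varphi(0)=0$ by the assumption on $x'$. Hence $0\le\varphi(\xi)+\varphi(-\xi)$, and $\varphi$ is real-valued.

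By the Hahn–Banach theorem, $\varphi$ has a linear minorant. This minorant is bounded above near $0$, so it is continuous. Write it as $\sum_{i\ge2}\langle x_i',\xi_i\rangle+\langle\lambda,\omega\rangle$, and set $x_1':=x'-\sum_{i\ge2}x_i'$.

Given $(y_i,d_i)\in C_i$ and $(w,r)\in C_0$, choose $y:=y_1$, $\xi_i:=y_i-y_1$ and $\omega:=w-d$. The minorant inequality then gives
$$\sum_{i=1}^n\big(\langle x_i',y_i\rangle-\lambda_id_i\big)+\big(\langle\lambda,w\rangle-r\big)\le0.$$
Setting all but one of the $n+1$ pairs equal to zero yields (5). Since $(0,1)\in C_i$, we have $\lambda_i\ge0$. ∎

*Remark* 2.5. Ward's general scheme allows different closed tangent cones $A$, $B$, $B_i$ for $h$, $F$, $f_i$, with each $f_i^{B_i}(x_0;\cdot)$ proper. Both of its theorems follow from the arguments above. Put $C_0:=B(F,a)$ and $C_i:=B_i(f_i,x_0)$.

(a) Let $S_i:=\{(x,w)\in E\times\mathbb R^n\mid f_i(x)\le w_i\}$. For a chain $(y,d,r)$, the three inclusions assumed in [13, Theorem 2.4] give in turn
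$$(y,d)\in B_i(S_i,(x_0,a))\ \ \forall i,\qquad (y,d)\in A\Big(\bigcap S_i,(x_0,a)\Big),\qquad (y,r)\in A(h,x_0).$$
The last paragraph of the proof of Theorem 2.3 now gives Ward's conclusion,
$$h^A(x_0;y)\le F^B\big(a;f_1^{B_1}(x_0;y),\dots,f_n^{B_n}(x_0;y)\big).\tag{6}$$
His assumption that $F^B(a;\cdot)$ is isotone is not needed here.

(b) In [13, Theorem 2.7], (6) is assumed, the $C_i$ are convex, $F^B(a;\cdot)$ is isotone, and each $f_i^{B_i}(x_0;\cdot)$ is continuous on the interior of its domain. Some $u$ lies in the domain of $f_1^{B_1}(x_0;\cdot)$ and in the interiors of the other $n-1$ domains. Some $v$ and $s\in\operatorname{int}\operatorname{dom}F^B(a;\cdot)$ satisfy $(v,s_i)\in C_i$ for $1\le i\le n$.

A convex function on $\mathbb R^n$ is bounded above near interior points of its domain. Thus for large $p_i$ and $\rho$, we have $(u,p_1)\in C_1$, $(u,p_i)\in\operatorname{int}C_i$ for $i\ge2$, and $(s,\rho)\in\operatorname{int}C_0$. For small $\eta>0$, the chain $(v,s,\rho)+\eta(u,p,0)$ is of the kind required in Theorem 2.4. By (6) and isotonicity, every $x'\in\partial^Ah(x_0)$ satisfies $\langle x',y\rangle\le r$ on chains. Hence $x'\in\sum\lambda_i\partial^{B_i}f_i(x_0)$ for some $\lambda\in\partial^BF(a)$, which is Ward's conclusion.

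## 3. Example 1: The Ursescu Tangent Cone

The hypotheses for $A=k$ involve two auxiliary cones.

**Definition 3.1** [13]. For $c\in C$, let
$$k^\infty(C,c):=\{u\mid k(C,c)+u\subset k(C,c)\}.$$
Let $Ik^\infty(C,c)$ be the set of $u$ with the following property. For every $y\in k(C,c)$, there are $V\in\mathcal N(0)$ and $\tau>0$ such that
$$c+t(y+\xi)+t(u+V)\subset C$$
whenever $t\in(0,\tau)$, $\xi\in V$ and $c+t(y+\xi)\in C$.

The following inclusion is known [7]; we include its proof.

**Lemma 3.2.** $k(C,c)+Ik^\infty(C,c)\subset Ik(C,c)$.

*Proof.* Let $y,u,V$ be as in the definition, and choose a symmetric $W\in\mathcal N(0)$ with $W+W\subset V$. For each small $t>0$, some $\xi\in W$ satisfies $c+t(y+\xi)\in C$. Since $W\subset\xi+V$, it follows that $c+t(y+u+W)\subset C$. ∎

**Theorem 3.3** (Ward [13, Theorem 3.6]). *Let $F$ be isotone on $\{w\in\mathbb R^n\mid f(x)\le w\text{ for some }x\in E\}$, and let each $f_i^k(x_0;\cdot)$ be proper. Assume that*
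$$\operatorname{dom}f_1^{k^\infty}(x_0;\cdot)\cap\bigcap_{i=2}^n\operatorname{dom}f_i^{Ik^\infty}(x_0;\cdot)\ne\varnothing,\tag{7}$$
*and that there are $v\in E$ and $s\in\mathbb R^n$ with*
$$s_i\ge f_i^{k^\infty}(x_0;v)\quad(1\le i\le n),\qquad s\in\operatorname{dom}F^{Ik^\infty}(a;\cdot).\tag{8}$$
*Then for all $y\in E$,*
$$(F\circ f)^k(x_0;y)\le F^k\big(a;f_1^k(x_0;y),\dots,f_n^k(x_0;y)\big).$$

*Proof.* We apply Theorem 2.3 with $A=k$. Hypothesis (a) holds with $U=E$, and (b) is vacuous.

By (7), there are $u$ and $p$ with $(u,p_1)\in k^\infty(f_1,x_0)$ and $(u,p_i)\in Ik^\infty(f_i,x_0)$ for $i\ge2$. The cone $k^\infty(f_i,x_0)$ inherits closedness and stability under upward translation from $k(f_i,x_0)$. Hence (8) gives $(v,s_i)\in k^\infty(f_i,x_0)$, as well as $(s,\rho)\in Ik^\infty(F,a)$ for some $\rho$. The definition of $k^\infty$ and Lemma 3.2 now give (2) and (3). ∎

*Remark* 3.4. In [13], $F$ is assumed isotone on the union of the set above with a neighborhood of $a$. The proof just given does not need that neighborhood.

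## 4. Example 2: The Clarke Tangent Cone

For $A=T$ we need two familiar inclusions [9], which we also prove.

**Lemma 4.1.** $T(C,c)+T(C,c)\subset T(C,c)$ *and* $T(C,c)+IT(C,c)\subset IT(C,c)$.

*Proof.* Let $y\in T(C,c)$. Given $V\in\mathcal N(0)$ and $X\in\mathcal N(c)$, there is $T$-eventually some $\xi\in V$ with
$$c'':=c'+t(y+\xi)\in C\cap X.$$
To see this, shrink $V$ so that $c'+t(y+V)\subset X$ for $c'$ near $c$ and small $t$, and apply the definition of $T$.

Suppose $u\in T(C,c)$. Given $V$, choose $X$ so that $c''+t(u+V)$ meets $C$ for all $c''\in C\cap X$ and small $t$. Then $c'+t(y+u+V+V)$ meets $C$, $T$-eventually. As $V$ is arbitrary, $y+u\in T(C,c)$.

Suppose instead that $u\in IT(C,c)$. Choose $X$ and a symmetric $V$ so that $c''+t(u+V+V)\subset C$ for all $c''\in C\cap X$ and small $t$. Since $V\subset\xi+V+V$, we have $c'+t(y+u+V)\subset C$, $T$-eventually. Thus $y+u\in IT(C,c)$. ∎

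**Definition 4.2.** The function $F$ is *strictly isotone in the $i$th coordinate* at $a$ if $F(w)>F(a)$ for every $w\ge a$ with $w_i>a_i$.

We can now prove the main chain rule.

**Theorem 4.3** (Ward [13, Theorem 4.10]). *Let each $f_i$ be lower semicontinuous at $x_0$. Let $F$ be isotone and lower semicontinuous on $\prod_{i=1}^n(a_i-\delta,+\infty)$ for some $\delta>0$. For each $i$, suppose that $f_i^T(x_0;\cdot)$ is proper, and that either $f_i$ is continuous at $x_0$ or $F$ is strictly isotone in the $i$th coordinate at $a$. Assume that*
$$\operatorname{dom}f_1^T(x_0;\cdot)\cap\bigcap_{i=2}^n\operatorname{dom}f_i^{IT}(x_0;\cdot)\ne\varnothing,\tag{9}$$
*and that there are $v\in E$ and $s\in\mathbb R^n$ with*
$$s_i\ge f_i^T(x_0;v)\quad(1\le i\le n),\qquad s\in\operatorname{dom}F^{IT}(a;\cdot).\tag{10}$$
*Then for all $y\in E$,*
$$(F\circ f)^T(x_0;y)\le F^T\big(a;f_1^T(x_0;y),\dots,f_n^T(x_0;y)\big),\tag{11}$$
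*and*
$$\partial^T(F\circ f)(x_0)\subset\bigcup_{\lambda\in\partial^TF(a)}\ \sum_{i=1}^n\lambda_i\partial^Tf_i(x_0).\tag{12}$$

*Proof.* We check the hypotheses of Theorem 2.3 with $A=T$. By lower semicontinuity, $f_i(x)>a_i-\delta$ for all $i$ and all $x$ near $x_0$. The isotonicity of $F$ therefore gives (a).

For (b), we use the idea behind [14, Lemma 3.15] and [13, Lemma 4.9]. Since the $f_i$ are lower semicontinuous, only upper bounds are needed, and only in coordinates $i$ where $F$ is strictly isotone. Fix such an $i$ and $\varepsilon>0$. We have $F(a+\varepsilon e_i)>b$, so the lower semicontinuity of $F$ gives $\eta\in(0,\delta)$ with
$$F(w^*)>b,\qquad w^*:=a+\varepsilon e_i-\eta e.$$
For $x$ near $x_0$ we have $f(x)\ge a-\eta e$. If also $f_i(x)\ge a_i+\varepsilon$, then $f(x)\ge w^*$, whence $h(x)\ge F(w^*)$. Thus $f_i(x)<a_i+\varepsilon$ whenever $x$ is near $x_0$ and $h(x)\le z<F(w^*)$. This proves (b).

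Conditions (9) and (10) provide $u$, $p$ and $\rho$ such that
$$(u,p_1)\in A_1,\quad (u,p_i)\in I_i\ \ (i\ge2),\quad (v,s_i)\in A_i\ \ (i\ge1),\quad (s,\rho)\in I_0.$$
Lemma 4.1 turns these memberships into (2) and (3). Theorem 2.3 now gives (11).

To prove (12), let $x'\in\partial^Th(x_0)$. By Theorem 2.3, every chain satisfies $\langle x',y\rangle\le h^T(x_0;y)\le r$, and a strict chain exists. The cones $A_i$ are convex by Lemma 4.1, and $I_i\subset\operatorname{int}A_i$. Hence Theorem 2.4 applies with $C_i:=A_i$. In view of (1), its conclusion says that $x'=\sum x_i'$ with $x_i'\in\lambda_i\partial^Tf_i(x_0)$ and $\lambda\in\partial^TF(a)$. ∎

*Remark* 4.4. (a) The lower semicontinuity of $F$ was used only in coordinates where $f_i$ is not assumed continuous. It can be omitted if every $f_i$ is continuous at $x_0$.

(b) Properness was used only to obtain (11). With convention (1), inclusion (12) holds without it.

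## 5. Conclusion

Ward's interiority conditions serve two purposes in this proof: they make strict chains dense, and they bound the function $\varphi$ above near the origin. The first fact gives the directional derivative inequalities, and the second gives the subgradient inclusion. Neither step requires a separate calculus for intersections, set-valued mappings, or convex functions.

## References

1. F. H. Clarke, "Optimization and Nonsmooth Analysis," Wiley, New York, 1983.
2. S. Dolecki, Tangency and differentiation: Some applications of convergence theory, *Ann. Mat. Pura Appl.* **130** (1982), 223–255.
3. I. Ekeland and R. Temam, "Convex Analysis and Variational Problems," North-Holland, Amsterdam, 1976.
4. A. Jourani and L. Thibault, Extensions of subdifferential calculus rules in Banach spaces, *Canad. J. Math.* **48** (1996), 834–848.
5. A. G. Kusraev and S. S. Kutateladze, Local convex analysis, *J. Soviet Math.* **26** (1984), 2048–2087.
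6. B. S. Mordukhovich and O. Nguyen, Subdifferential calculus for ordered set-valued mappings between infinite-dimensional spaces, arXiv:2410.11362, 2024.
7. J.-P. Penot, Variations on the theme of nonsmooth analysis: Another subdifferential, *in* "Nondifferentiable Optimization: Motivations and Applications" (V. F. Demyanov and D. Pallaschke, Eds.), Springer-Verlag, Berlin, 1985.
8. R. T. Rockafellar, Directionally Lipschitzian functions and subdifferential calculus, *Proc. London Math. Soc.* **39** (1979), 331–355.
9. R. T. Rockafellar, Generalized directional derivatives and subgradients of nonconvex functions, *Canad. J. Math.* **32** (1980), 257–280.
10. L. Thibault, Tangent cones and quasi-interiorly tangent cones to multifunctions, *Trans. Amer. Math. Soc.* **277** (1983), 601–621.
11. C. Ursescu, Tangent sets' calculus and necessary conditions for extremality, *SIAM J. Control Optim.* **20** (1982), 563–574.
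12. J. P. Vielma, Convex analysis for composite functions without K-convexity, arXiv:2601.10843, 2026.
13. D. Ward, Chain rules for nonsmooth functions, *J. Math. Anal. Appl.* **158** (1991), 519–538.
14. D. E. Ward and J. M. Borwein, Nonsmooth calculus in finite dimensions, *SIAM J. Control Optim.* **25** (1987), 1312–1340.
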